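# Deconvolution by discrete-state manipulator arms on the Euclidean motion group

Claude

*Autonomous unpublished manuscript*

## SUMMARY

The workspace density of the upper part of a planar robot arm can be estimated from $n$ observations of the whole arm by deconvolving the known lower part. The diffusion model of the lower part leads to logarithmic rates. We ask what happens when it is kept as a discrete-state mechanism with $N$ revolute joints, whose states are independent, equally spaced and equally likely. For step angles of Roth type, we show that the minimax risk over Sobolev balls decays polynomially. Writing it as $n^{-2s/(2s+\kappa)+o(1)}$, we find $\kappa=N+3$ for almost all step angles and $\kappa=\max(N+3,2N)$ for equal ones. For the positional density, with a reach bound exceeding the length of the lower part, $\kappa=N+2$ for almost all step angles. If instead all joints share one algebraic irrational step and the ratios of link lengths are algebraic, then $\kappa=N+2+\max(\mu-2,0)/3$. Here $\mu$ is the largest number of links whose length ratios lie in a field determined by the step.

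KEYWORDS: Bessel functions; Binary manipulator; Diophantine approximation; Fourier analysis; Inverse problem; Minimax risk; Small divisors.

## 1. Introduction

An arm driven by stepper motors or two-state cylinders reaches finitely many frames. Their distribution on the motion group $\mathbb{SE}(2)$ describes the workspace, and stacking two segments convolves their distributions.[1] Recovering the upper segment $f$ from the whole arm $h=k*f$ and the lower segment $k$ is therefore a deconvolution problem.[2,3]

Kim, Liu, Luo and Wang[4] gave this problem a statistical form, in which one has a sample of size $n$ from $h$. They motivate it by discrete-state arms, but take $k$ from the diffusion model of ref. [5]. Their risk bounds have order $(\ln n)^{-s}$ for densities of smoothness $s$.

A mechanism with finitely many states does not smooth, since convolution with it is an average of finitely many isometries. It can lose information only through cancellation. This raises the question studied here: *how hard is the deconvolution when $k$ is the discrete arm itself, and which features of the arm decide this?*

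We consider $N$ revolute joints, the $j$th moving in steps of $\alpha_j$ turns. The $\alpha_j$ are assumed to be of Roth type, which includes almost all numbers and all algebraic irrationals. We estimate either the density of frames or, under a bound on the reach, the density of positions. The table gives the exponent $\kappa$ in the minimax risk $n^{-2s/(2s+\kappa)+o(1)}$.

| Lower segment | Frames | Positions |
|---|---|---|
| None (the classical rate) | $3$ | $2$ |
| Almost all step angles | $N+3$ | $N+2$ |
| Equal step angles | $\max(N+3,2N)$ | $N+2+\frac13(\mu-2)_+$ |

The last entry assumes that the step and the length ratios are algebraic. The integer $\mu$ is the largest number of links whose length ratios lie in $\mathbb Q(\alpha)$ if the step $\alpha$ is quadratic, and in $\mathbb Q$ otherwise. For other step angles of Roth type we obtain upper and lower bounds, which agree when $N\le3$.

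The mechanism is as follows. Each joint nearly annihilates a sparse set of angular frequencies. A link carries the bad frequencies of one joint to those of the next through a Bessel function $J_\nu(x)$. This is usually of size $x^{-1/2}$, but it rises to $x^{-1/3}$ at the caustic $x=\nu$. Simultaneous caustics in three or more links change the rate, and whether they occur is a Diophantine question.

Related work on motion groups derives rates from assumed bounds on the Fourier transform of the error.[6,7] On the line, errors whose transforms have zeros are treated in ref. [8]. The closest result is that of Johnstone and Raimondo.[9] They showed that the small divisors of one typical irrational boxcar cost an extra half derivative over Sobolev ellipsoids; see ref. [10] for parallel channels. Our case $N=1$ is an analogue of their theorem, and Lemma A.1 is the kind of counting that they use. The role of the fourth power in norms of Bessel functions is also known.[11] For $N\ge2$ the factors do not commute and the Fourier basis no longer diagonalizes the problem. To our knowledge no minimax rates were known in that case.

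Section 2 fixes the notation. Section 3 describes the arm and states the estimates for its inverse. Section 4 constructs the estimators, and Section 5 discusses the consequences for design. Section 6 states the minimax theorems. The proofs are in the appendices.

## 2. Notation

We write $g=(\phi,\mathbf a)\in\mathbb{SE}(2)$ with $\mathbf a=(r\cos\theta,r\sin\theta)$, and $\mathrm{rot}(\phi)=(\phi,\mathbf 0)$. The Haar measure is $d\mathbf a\,d\phi$. The distance from $x$ to $\mathbb Z$ is $\langle x\rangle$.

The notation $X\ll Y$ means $X\le CY$, and $X\asymp Y$ means $X\ll Y\ll X$. For a large parameter $T$, we write $X\lessapprox Y$ if $X\ll_\eta T^\eta Y$ for every $\eta>0$. Constants may depend on the arm and on the function class.

### 2.1. Irreducible unitary representations

For $p>0$ let $U(g,p)v(\psi)=e^{-\mathrm ipr\cos(\psi-\theta)}v(\psi-\phi)$ on $L^2(\mathbb S^1)$. In the orthonormal basis $e_m=e^{\mathrm im\psi}$, its entries are

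$$u_{\ell m}(g,p)=\mathrm i^{m-\ell}e^{-\mathrm i[m\phi+(\ell-m)\theta]}J_{\ell-m}(pr).\tag{2.1}$$

Let $P_M$ be the projection onto the modes $|m|\le M$.

### 2.2. Fourier analysis on $\mathbb{SE}(2)$

We put $\hat f(p)=\int U(g,p)f(dg)$. This is the adjoint of the convention in ref. [4], so that $\widehat{k*f}=\hat k\hat f$. The Sobolev norm of ref. [4] is, up to a constant,

$$\|f\|_s^2=(2\pi)^{-2}\int_0^\infty\sum_{\ell,m}(1+\ell^2+m^2+p^2)^s|\hat f_{\ell m}(p)|^2\,p\,dp,$$

and $\|f\|_0=\|f\|$ is the $L^2$ norm.

The vector $U(g,p)e_0$ depends only on the position $\mathbf a$. For a function on $\mathbb R^2$ we put

$$\hat f(p)=\int U((0,\mathbf a),p)e_0\,f(\mathbf a)\,d\mathbf a,\qquad \|f\|_s^2=(2\pi)^{-1}\int_0^\infty(1+p^2)^s\|\hat f(p)\|^2p\,dp .$$

Moving a random point by an independent motion with law $k$ produces a density $k*f$, and again $\widehat{k*f}=\hat k\hat f$. In either setting $\|f\|_\infty\ll\|f\|_s$ when $s$ exceeds half the dimension.

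## 3. Discrete-state arms and distributions on $\mathbb{SE}(2)$

Fix $q\ge2$, and let $\xi_1,\dots,\xi_N$ be independent and uniform on $\{0,\dots,q-1\}$. The lower segment is the law $k$ of

$$Z=\mathrm{rot}(2\pi\alpha_1\xi_1)\,g_1\,\mathrm{rot}(2\pi\alpha_2\xi_2)\cdots g_{N-1}\,\mathrm{rot}(2\pi\alpha_N\xi_N).$$

The fixed motions $g_j$ are the *links*. Their translation parts have lengths $L_j>0$, and $\Lambda=\sum_jL_j$. The case $q=2$ is a binary arm.

We assume that each $\alpha_j$ is of *Roth type*, meaning that $\langle m\alpha_j\rangle\gg_\eta|m|^{-1-\eta}$ for all $m\ne0$ and $\eta>0$. This holds for almost all numbers, and by Roth's theorem for all algebraic irrationals.[12]

### 3.1. The inverse of an arm

The transform of joint $j$ is diagonal, with entries $\lambda_j(m)=q^{-1}\sum_{\xi=0}^{q-1}e^{-2\pi\mathrm im\alpha_j\xi}$. Put

$$d_j(m)=|\lambda_j(m)|^{-1}\asymp\operatorname{dist}(m\alpha_j,\;q^{-1}\mathbb Z\setminus\mathbb Z)^{-1}.\tag{3.1}$$

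Thus $d_j\ge1$, and $d_j$ grows at most polynomially. Each joint therefore has a convolution inverse which is a distribution on the rotation subgroup. Hence $k$ has an inverse $k^{-1}$, a real distribution supported in $\{r\le\Lambda\}$. Its transform is

$$A(p)=D_NB_{N-1}D_{N-1}\cdots B_1D_1,\qquad D_j=\operatorname{diag}(1/\lambda_j(m)),\quad B_j=U(g_j^{-1},p).$$

### 3.2. Resonant links

Call the arm *algebraic* if all $\alpha_j$ equal one algebraic irrational $\alpha$ and all ratios $L_i/L_j$ are algebraic. Put $\mathbb F=\mathbb Q(\alpha)$ if $\alpha$ is quadratic, and $\mathbb F=\mathbb Q$ otherwise. Links $i$ and $j$ are *resonant* if $L_i/L_j\in\mathbb F$. This is an equivalence relation. Let $\mu$ be the size of its largest class, with $\mu=0$ if $N=1$, and put

$$\kappa_*=N+2+\tfrac13(\mu-2)_+ .$$

The following two results are proved in Appendix B.

**Theorem 3.1.** *Let the step angles be of Roth type, fix $C\ge1$, and put $V_T(p)=\|P_{CT}A(p)\|_{\rm HS}^2$.*

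(a) *We have*
$$\int_0^TV_T\,p\,dp\lessapprox T^{\max(N+3,2N)},\qquad\int_{T/2}^TV_T\,dp\lessapprox T^{\max(N+2,\,4N/3+1)}.$$

(b) *For any given links and almost all $(\alpha_1,\dots,\alpha_N)$, $\int_0^TV_T\,dp\lessapprox T^{N+2}$.*

(c) *For an algebraic arm, $\int_{T/2}^TV_T\,dp\lessapprox T^{\kappa_*}$.*

Call a sequence $T_i\to\infty$ *dense* if $\ln T_{i+1}/\ln T_i\to1$.

**Theorem 3.2.** *Let the step angles be of Roth type, and put*
$$\mathcal E(T)=\max_{0<m\le T/\ln T}\int_{T/2}^T\|A(p)e_m\|^2dp .$$

(a) *We have $\mathcal E(T)\gtrapprox T^{N+2}$.*

(b) *For an algebraic arm, $\mathcal E(T)\gtrapprox T^{\kappa_*}$ along a dense sequence.*

## 4. Deconvolution

We observe independent copies $Y_1,\dots,Y_n$ of $Y=ZX$, where $X$ is independent of $Z$ and has the unknown density $f$. In the *frame problem* $X$ and $Y$ lie in $\mathbb{SE}(2)$. In the *position problem* they lie in $\mathbb R^2$, and $f$ vanishes for $r>R$.

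### 4.1. Statistical estimation

Let $\hat h^n(p)$ be the transform of the empirical distribution. Define $f^n$ by

$$\hat f^n(p)=P_{M(p)}A(p)\hat h^n(p)\quad(p\le T),\qquad\hat f^n(p)=0\quad(p>T).\tag{4.1}$$

For frames we take $M(p)=T$. For positions we take $M(p)=2R\max\{p,(\ln n)^2\}$.

The operator $P_MA(p)$ has finitely many rows, each rapidly decreasing, and $P_MA(p)\hat k(p)=P_M$. Therefore

$$E\hat f^n(p)=P_{M(p)}\hat f(p)\qquad(p\le T).\tag{4.2}$$

Because we invert before truncating, we need no counterpart of the truncation condition (6.3) of ref. [4].

## 5. Practical Considerations

The estimator requires only diagonal divisions and multiplications by Bessel matrices. Its accuracy is governed by the exponent $\kappa$, and an increase of $\kappa$ by one is equivalent to the loss of half a derivative.

For almost all step angles, each joint costs half a derivative. This accumulation is caused by the links. If all joints shared one axis, the averaging argument for Theorem 3.1(b) would give $\sum_{|m|\le T}\prod_jd_j(m)\lessapprox T$. The whole stack would then cost at most half a derivative.

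From four joints on, identical modules are strictly worse than typical ones. For eight joints the frame exponent is $16$ with a common step angle, and $11$ after almost any detuning of the angles.

For positions, incommensurable links need not prevent resonance. Take eight joints and the tapered links $L_j=(1+\sqrt2)^{-j}$. With $\alpha=\sqrt3/100$ we have $\mu=1$ and $\kappa=10$. With $\alpha=\sqrt2/100$ we have $\mu=7$ and $\kappa=35/3$, as for equal links.

These statements are asymptotic in $n$ for a fixed arm, and we do not track the constants. Rational steps are excluded and behave differently. By (3.1), $d_j$ is bounded if the denominator of $\alpha_j$ is prime to $q$, and otherwise $\lambda_j$ has zeros.

## 6. Theoretical Properties

Fix $R>\Lambda$. The frame class consists of the densities on $\mathbb{SE}(2)$ with $\|f\|_s<Q$, where $s>3/2$. The position class consists of the densities on $\mathbb R^2$ with $\|f\|_s<Q$ that vanish for $r>R$, where $s>1$. We take $Q$ large enough that the class contains a smooth density $f_0$ which is positive for $r<R$.

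Let $\mathcal R_n=\inf_{\tilde f}\sup_fE\|\tilde f-f\|^2$, the infimum being over all estimators. We say that the *exponent is at most* $\kappa$ if $\mathcal R_n\le n^{-2s/(2s+\kappa)+o(1)}$. We define *at least* in the same way.

**Theorem 6.1.** *In the frame problem with step angles of Roth type, the exponent is at least $N+3$ and at most $\max(N+3,2N)$. Moreover:*

(a) *for any given links and almost all step angles, it equals $N+3$;*

(b) *if all step angles are equal, it equals $\max(N+3,2N)$.*

**Theorem 6.2.** *In the position problem with step angles of Roth type, the exponent is at least $N+2$ and at most $\max(N+2,4N/3+1)$. Moreover:*

(a) *for any given links and almost all step angles, it equals $N+2$;*

(b) *for an algebraic arm, it equals $N+2+\frac13(\mu-2)_+$.*

Each upper bound $\kappa$ is attained by (4.1) with $T=n^{1/(2s+\kappa)}$. Two consequences are immediate.

**Corollary 6.3.** *If $N\le3$, the exponents are $N+3$ for frames and $N+2$ for positions, for all links and all step angles of Roth type.*

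**Corollary 6.4.** *If $N\ge3$, an algebraic arm with equal link lengths has exponents $2N$ and $4N/3+1$. Both are the largest possible among arms with $N$ joints and step angles of Roth type.*

## Appendix A: Bessel functions and Diophantine approximation

We use the following estimates, which are uniform in the integer $\nu$. The inequalities of Krasikov[13] and Landau[14] give

$$J_\nu(x)^2\ll x^{-1/2}\big(\big|x-|\nu|\big|+x^{1/3}\big)^{-1/2}\qquad(x\ge1).\tag{A1}$$

Kapteyn's inequality gives

$$|J_\nu(x)|\le\exp\{-(|\nu|-x)^{3/2}/(3|\nu|^{1/2})\}\qquad(|\nu|\ge x>0).\tag{A2}$$

For large $x$ and $|\nu|\le x-x^{5/6}$, the Debye approximation reads

$$J_\nu(x)=\sqrt{2/\pi}\,(x^2-\nu^2)^{-1/4}\big(\cos\vartheta_\nu(x)+O(x^{-3/4})\big),\qquad\vartheta_\nu'(x)=\sqrt{1-\nu^2/x^2}.\tag{A3}$$

The Airy approximation gives, for large $\nu$,

$$J_\nu(x)\gg\nu^{-1/3}\qquad(|x-\nu|\le\nu^{1/3}).\tag{A4}$$

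See refs. [13, 15] for (A2)–(A4). We also use $\sum_\nu J_\nu^2=1$ and two consequences of (A1):

$$\int_0^XJ_\nu(x)^2x\,dx\ll X,\qquad\int_0^XJ_\nu(x)^4x\,dx\ll\ln(2+X).\tag{A5}$$

**Lemma A.1.** *Let $d=d_j$. Restrict all indices to be $O(T)$, and let $1\le W\ll T$.*

(i) *We have $d(m)\lessapprox T$ and $\sum_md(m)\lessapprox T$. An interval of length $W$ contains $\lessapprox1+W/t$ indices with $d(m)\ge t$.*

(ii) *If $\delta>0$ and $d(a)\ge T^{1-4\delta}$, then $\sum_{0<|b-a|\le W}d(b)\lessapprox T^{4\delta}W$.*

(iii) *Every interval of length $W$ contains an integer $m$ with $d(m)\gtrapprox W$.*

*Proof.* Write $\alpha=\alpha_j$. By (3.1), $\langle qm\alpha\rangle\ll1/d(m)$. The Roth condition gives $d(m)\lessapprox T$. Applied to $q(m-m')$, it also gives $\min\{d(m),d(m')\}\lessapprox|m-m'|$ for $m\neq m'$. This proves the count in (i), and the sum follows by splitting the values of $d$ dyadically.

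In (ii), each term satisfies $d(b)\lessapprox T^{4\delta}\min\{d(a),d(b)\}\lessapprox T^{4\delta}W$. The same dyadic splitting finishes the proof.

For (iii), Dirichlet's theorem gives a reduced fraction $c/b$ with $b\le W$ and $|b\alpha-c|\le1/W$. The Roth condition forces $b\gtrapprox W$. Among any $b$ consecutive integers there is an $m$ with $m\alpha$ within $2/b$ of $1/q$ modulo one. Now use (3.1). □

Schmidt's subspace theorem[12] is the following statement. Given $t$ independent linear forms in $t$ variables with real algebraic coefficients, and $\eta>0$, the nonzero integer solutions of $\prod_i|\ell_i(\mathbf x)|<|\mathbf x|^{-\eta}$ lie in finitely many proper rational subspaces.

**Lemma A.2.** *Let $\alpha$ be an algebraic irrational, let $\beta=q\alpha$, and let $\gamma>0$ be algebraic with $\gamma\notin\mathbb F$. Suppose that $\nu,\nu'$ are positive integers with maximum $W$, and that $\langle\nu\beta\rangle,\langle\nu'\beta\rangle\le W^{-3/5}$. Then, for every $\eta>0$,*
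$$W\langle\nu\beta\rangle\langle\nu'\beta\rangle|\nu-\gamma\nu'|\gg_\eta W^{-\eta}.$$

*Proof.* The left side never vanishes. If the claim fails, it is less than $W^{-\eta}$ for infinitely many pairs. For these put $\mathbf x=(\nu,\nu',a,a')$, where $a,a'$ are the integers nearest to $\nu\beta,\nu'\beta$. Consider the independent forms

$$\ell_0=\nu',\quad\ell_1=\nu-\gamma\nu',\quad\ell_2=\nu\beta-a,\quad\ell_3=\nu'\beta-a'.$$

Roth's theorem gives $|\ell_1|\ll W^{1-\eta/2}$. Hence $\mathbf x/\nu'\to\mathbf y=(\gamma,1,\gamma\beta,\beta)$, which spans the common kernel of $\ell_1,\ell_2,\ell_3$.

Let $\mathcal V\subset\mathbb R^4$ be a rationally defined subspace of least dimension containing infinitely many of the $\mathbf x$. Then $\mathbf y\in\mathcal V$, and the subspace theorem gives $\dim\mathcal V\le3$.

If $\dim\mathcal V\le2$, the coordinates of $\mathbf y$ span a rational vector space of dimension at most two. Then $\gamma$ and $\gamma\beta$ lie in $\mathbb Q+\mathbb Q\beta$. This means that $\gamma\in\mathbb F$, which is excluded.

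So $\mathcal V$ is a hyperplane through $\mathbf y$, and its rational equation has the form $c_1\ell_1+c_2\ell_2+c_3\ell_3=0$. We have $c_1\ne0$, because $\beta$ is irrational. Thus $\ell_0,\ell_2,\ell_3$ are independent on $\mathcal V$, and their product at our points is at most $W^{-1/5}$ in modulus. The subspace theorem, applied in a basis of $\mathcal V\cap\mathbb Z^4$, contradicts the minimality of $\mathcal V$. □

## Appendix B: Proofs to Section 3

Let $p\le T$. The entries of $A(p)$ are sums over paths $(m_1,\dots,m_N)$, with terms of modulus

$$\prod_{j\le N}d_j(m_j)\prod_{j<N}|J_{m_{j+1}-m_j}(pL_j)|.$$

Put $C_0=C+2N\Lambda$. Suppose that one end of a path lies in $[-CT,CT]$ and that $M=\max_j|m_j|>C_0T$. Then some step has length at least $(M-CT)/N\ge2\Lambda T$. By (A2) and the polynomial growth of the $d_j$, all such paths together contribute $O(e^{-cT})$.

We may therefore replace $D_j$ by $D_jP_{jC_0T}$, and we do so throughout this appendix. Indices at joint $j$ now lie in the *range* $|m|\le jC_0T$. Define

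$$\Gamma_j(p)^2=\big\||D_{j+1}|^{1/2}B_j|D_j|^{1/2}\big\|_{\rm HS}^2=\sum_{m,b}d_{j+1}(m)d_j(b)J_{m-b}(pL_j)^2 .$$

### B.1. Proof of Theorem 3.1

Bound the Hilbert–Schmidt norm by the sum over all paths. The Cauchy–Schwarz inequality and Lemma A.1(i) give

$$V_T(p)\lessapprox1+T^N\sum_{m_1,\dots,m_N}\prod_{j\le N}d_j(m_j)\prod_{j<N}J_{m_{j+1}-m_j}(pL_j)^2 .\tag{B1}$$

*Part (a).* The weights $\prod_jd_j(m_j)$ sum to $\lessapprox T^N$. By (A5), Cauchy–Schwarz and $|J_\nu|\le1$, the integral over $[0,T]$ of the Bessel product against $p\,dp$ is $\lessapprox T^2$ for $N=1$, $\lessapprox T$ for $N=2$, and $\lessapprox1$ for $N\ge3$. This proves the first bound. On $[T/2,T]$ we divide by $p\asymp T$, and (A1) gives a further factor $T^{-2/3}$ for each link beyond the second. This proves the second bound.

*Part (b).* Let the $\alpha_j$ be independent and uniform on $[0,1]$. By (3.1), $E\min\{d_j(m),T^2\}\ll\ln T$. Replace $d_j$ by this minimum in the sum in (B1), and integrate over $[0,T]$. Since $\sum_\nu J_\nu^2=1$, the result has expectation $\ll T^2(\ln T)^N$.

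By Markov's inequality and Borel–Cantelli, it is almost surely at most $T^2(\ln T)^{N+2}$ for all large dyadic $T$. For angles of Roth type the truncation at $T^2$ is eventually inactive. Monotonicity in $T$ and $C$ completes the proof.

*Part (c).* Splitting each $D_j$ into two factors of modulus $|D_j|^{1/2}$ gives

$$V_T(p)\lessapprox1+T^2\prod_j\Gamma_j(p)^2.\tag{B2}$$

Let $p\in[T/2,T]$. For integers $0\le\nu\ll T$ put

$$H(\nu)=1+T\langle q\nu\alpha\rangle,\qquad\Delta_j(\nu)=\frac{|pL_j-\nu|+T^{1/3}}T,\qquad F_j=\max\Big\{1,\ \max_{\nu>0}\frac1{H(\nu)\Delta_j(\nu)^{1/2}}\Big\}.$$

Let $\Pi$ be the product, over the resonance classes, of the largest $F_j$ in each class.

**Lemma B.1.** *For an algebraic arm, $\Gamma_j^2\lessapprox TF_j$, $\ \Pi\lessapprox T^{1/3}$, and $\int_{T/2}^T\Pi^2dp\lessapprox T$.*

*Proof.* Write $d=d_j$. If $|m-b|=\nu$, then $\langle q\nu\alpha\rangle\ll1/d(m)+1/d(b)$, and so $d(m)d(b)H(\nu)\lessapprox T(d(m)+d(b))$. Summing, and using (A1),

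$$\Gamma_j^2\lessapprox T\sum_\nu H(\nu)^{-1}\Delta_j(\nu)^{-1/2}.$$

By the Roth condition, the integers in a dyadic block $H\le H(\nu)<2H$ are $\gtrapprox T/H$ apart. There are thus $\lessapprox H$ of them, and $\sum_\nu1/H(\nu)\lessapprox1$. In each block, the integer nearest to $pL_j$ contributes $\ll F_j$. The others contribute $\lessapprox H^{-1}\sum_{i\lessapprox H}(H/i)^{1/2}\lessapprox1$. This proves the first claim.

Next take the classes whose factor in $\Pi$ exceeds one. For each, choose a link and an integer $\nu_i$ attaining that factor, which is then $H_i^{-1}\Delta_i^{-1/2}$. Order them so that $\Delta_1\ge\dots\ge\Delta_c$.

Since $H_i<\Delta_i^{-1/2}\le T^{1/3}$, we have $\langle q\nu_i\alpha\rangle\le T^{-2/3}$. If $\gamma\notin\mathbb F$ is the ratio of the lengths of the $i$th and $(i+1)$th chosen links, then $|\nu_i-\gamma\nu_{i+1}|\ll T\Delta_i$. Lemma A.2 therefore gives $H_iH_{i+1}\Delta_i\gtrapprox1$, that is,

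$$H_i^{-2}\Delta_i^{-1}\lessapprox H_{i+1}/H_i\qquad(i<c).$$

The product of these bounds telescopes, giving $\Pi^2\lessapprox(H_c\Delta_c)^{-1}$. In all cases, then,

$$\Pi^2\lessapprox1+\sum_{j,\nu}\frac1{H(\nu)\Delta_j(\nu)} .$$

The remaining claims follow from $\sum_\nu1/H(\nu)\lessapprox1$, $\ \Delta_j\ge T^{-2/3}$, and $\int_{T/2}^T\Delta_j^{-1}dp\ll T\ln T$. □

Now $\prod_jF_j\le\Pi^\mu$, and the lemma gives $\int_{T/2}^T\Pi^\mu dp\lessapprox T^{1+(\mu-2)_+/3}$. Together with (B2), this proves (c). □

### B.2. Proof of Theorem 3.2

The difficulty is to exclude cancellation between paths. We do this one link at a time.

Call a vector $v$, supported in the range of joint $j$, *$\delta$-concentrated* at that joint if

$$\sum_b\frac{|v_b|^2}{d_j(b)}\le T^{-1+\delta},\qquad\max_b|v_b|\ge T^{-\delta}.\tag{B3}$$

An index $a$ attaining the maximum then has $d_j(a)\ge T^{1-3\delta}$.

In the next two lemmas $0<\delta\le1/200$, $T$ is large, and $x=pL_j$. By (2.1), the entries of $B_j$ are $J_{m-b}(x)$ times a unimodular factor depending on $m$ and another depending on $b$. These factors do not affect (B3), so we omit them.

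**Lemma B.2.** *Let $I\subset[T/2,T]$ be an interval of length $\asymp T^{1/3}$. For all $p\in I$ outside a set of measure at most $T^{-\delta}|I|$, the following holds. If $\Gamma_j(p)\le T^{1/2+\delta}$, then $T^{-1/2}D_{j+1}B_j$ maps every vector that is $\delta$-concentrated at joint $j$ to one that is $22\delta$-concentrated at joint $j+1$.*

*Proof.* For the image, the sum in (B3) is at most $T^{-1}\Gamma_j^2T^{-1+\delta}\le T^{-1+3\delta}$. It remains to find a large coordinate.

Put $K=T^{20\delta}\le T^{1/10}$ and fix $x_0\in L_jI$. For $|\nu|\le x_0-T/K$, freeze the amplitude in (A3) and linearize the phase, whose second derivative is $O(K^{1/2}/T)$. For $x\in L_jI$ this gives

$$\sqrt T\,J_\nu(x)=c_\nu e^{\mathrm i\omega_\nu x}+\bar c_\nu e^{-\mathrm i\omega_\nu x}+O(KT^{-1/3}),\tag{B4}$$

where $\omega_\nu=(1-\nu^2/x_0^2)^{1/2}$ and $|c_\nu|\asymp\omega_\nu^{-1/2}\ll K^{1/4}$.

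Fix $a$ with $d_j(a)\ge T^{1-3\delta}$. By Lemma A.1(iii), choose a set $S$ of $\lceil K\rceil$ integers in $[a,a+x_0/2]$, with mutual distances $\gg T/K$ and with $d_{j+1}(m)\gtrapprox T/K$. It lies in the range of joint $j+1$. Define

$$G_b(x)=\frac{\sqrt T}{|S|}\sum_{m\in S}\frac{|c_{m-a}|}{c_{m-a}}e^{-\mathrm i\omega_{m-a}x}J_{m-b}(x),\qquad\sigma=\frac1{|S|}\sum_{m\in S}|c_{m-a}|\asymp1 .$$

Then, for every $v$,

$$\Big|\sum_bv_bG_b\Big|\le\sqrt T\max_{m\in S}|(B_jv)_m|.\tag{B5}$$

We show that $G_b$ is close to $\sigma1_{b=a}$. Write $G_b=G_b'+G_b''$, where $G'_b$ contains the terms with $|m-b|\le x_0-T/K$.

By (A2), all but $O(1)$ terms of $G''_b$ are $O(\exp(-T^{1/2}))$. Hence, when $\Gamma_j\le T^{1/2+\delta}$,

$$\sum_bd_j(b)|G_b''|^2\ll1+\frac T{K^2}\sum_{m\in S}\sum_bd_j(b)J_{m-b}(x)^2\lessapprox1+\frac{\Gamma_j^2}K\ll T^{1-18\delta}.\tag{B6}$$

By (B4), $G'_b$ equals, up to $O(KT^{-1/3})$, the sum of two exponential sums. Their coefficients are $O(K^{-3/4})$ and their frequencies are $-\omega_{m-a}\pm\omega_{m-b}$.

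Regard these frequencies as functions of $m/x_0$, and note that $\sqrt{1-u^2}$ has second derivative at most $-1$. The function $\omega_{m-a}+\omega_{m-b}$ has second derivative at most $-2$. So on each of its two monotone branches, its values on $S$ are $\gg K^{-2}$ apart. If $|b-a|\ge T/K$, the function $\omega_{m-a}-\omega_{m-b}$ has derivative of constant sign and modulus $\gg1/K$. Its values on $S$ are then also $\gg K^{-2}$ apart. If $b=a$, the corresponding exponential sum is the constant $\sigma$.

An exponential sum with $\epsilon$-separated frequencies has mean square $\ll\sum|\text{coefficients}|^2$ on any interval of length at least $1/\epsilon$.[16] Since $K^2\le T^{1/5}$, we conclude that

$$\frac1{|I|}\int_I|G_b'-\sigma1_{b=a}|^2dp\ll K^{-1/2}\qquad\text{if }b=a\text{ or }|b-a|\ge T/K .$$

For the remaining $b$ we have $|G'_b|\ll1$. By Lemma A.1(ii), their total weight $\sum d_j(b)$ is $\lessapprox T^{1-16\delta}$. Therefore

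$$\Sigma_a=\sum_bd_j(b)|G'_b-\sigma1_{b=a}|^2$$

has mean $\lessapprox T^{1-10\delta}$ on $I$.

There are $\lessapprox T^{3\delta}$ possible indices $a$, by Lemma A.1(i). By Markov's inequality, every $\Sigma_a$ is at most $T^{1-5\delta}$ outside a set of measure at most $T^{-\delta}|I|$. This set does not depend on $v$.

Take $p$ outside it, and let $v$ be $\delta$-concentrated with largest coordinate $v_a$. Cauchy–Schwarz, (B3) and (B6) give $\sum_bv_bG_b=\sigma v_a+O(T^{-2\delta})$. By (B5), some $m\in S$ has $|(B_jv)_m|\gg T^{-1/2-\delta}$. Multiplication by $T^{-1/2}d_{j+1}(m)$ produces a coordinate of size $\gtrapprox T^{-21\delta}$. □

**Lemma B.3.** *Let all step angles equal $\alpha$, and let $p\in[T/2,T]$. Suppose that a positive integer $\nu$ satisfies $|pL_j-\nu|\le\nu^{1/3}$ and $\langle\nu\alpha\rangle\ll1/T$. Then $T^{-2/3}D_{j+1}B_j$ maps $\delta$-concentrated vectors to $22\delta$-concentrated vectors.*

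*Proof.* By (A1) and Lemma A.1(i), $\Gamma_j^2\lessapprox T^{4/3}$. This gives the first condition in (B3).

Let $v_a$ be the largest coordinate of $v$. The progression $a,a+2\nu,a+4\nu,\dots$ leaves the range of joint $j$ after $O(1)$ steps. By telescoping, there is $m=a+i\nu$, with $i$ odd and bounded, such that

$$|v_{m-\nu}|-|v_{m+\nu}|\gg T^{-\delta}.$$

This $m$ lies in the range of joint $j+1$, since $v_{m-\nu}\ne0$. By (3.1), the values of $d=d_j$ at $m$ and $m\pm\nu$ are $\gg T^{1-3\delta}$.

By (A4), the two terms $b=m\pm\nu$ together contribute $\gg T^{-1/3-\delta}$ in modulus to $(B_jv)_m$. For the other $b$, (A1) gives

$$J_{m-b}(x)^2\ll T^{-1/2}\big(|b-m-\nu|^{-1/2}+|b-m+\nu|^{-1/2}\big).$$

Lemma A.1(ii), applied dyadically around $m\pm\nu$, yields $\sum_{b\ne m\pm\nu}d(b)J_{m-b}(x)^2\lessapprox T^{4\delta}$. By Cauchy–Schwarz and (B3), these terms contribute $\lessapprox T^{-1/2+5\delta/2}$, which is negligible. Hence $T^{-2/3}d(m)|(B_jv)_m|\gg T^{-4\delta}$. □

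We can now prove the theorem. Let $\delta_j=22^{j-1}\delta_1$, with $\delta_1>0$ arbitrarily small. By Lemma A.1, choose $0<m\le T/\ln T$ with $d_1(m)\gtrapprox T$. Then $T^{-1}D_1e_m$ is $\delta_1$-concentrated at the first joint.

*Part (a).* By (A5) and Lemma A.1(i), $\int_{T/2}^T\Gamma_j^2dp\lessapprox T^2$. So all $\Gamma_j$ are at most $T^{1/2+\delta_1}$ outside a set of measure $o(T)$. Divide $[T/2,T]$ into intervals of length $\asymp T^{1/3}$, and apply Lemma B.2 to the links in turn. We obtain $\|A(p)e_m\|\gg T^{(N+1)/2-\delta_N}$ on a set of measure $\gg T$. This proves (a).

*Part (b).* By (a) we may assume that $\mu\ge3$. Write the lengths in a largest class as $L_j=\gamma_jL$ with $\gamma_j\in\mathbb F$. Let $a/\nu$ run through the convergents of $\alpha$, so that $\epsilon=\nu\alpha-a$ satisfies $|\epsilon|<1/\nu$. The Roth condition makes the denominators $\nu$ a dense sequence.

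We claim that there are a fixed positive integer $b$ and integers $\nu_j$ such that

$$\nu_j=b\gamma_j\nu+O(1/\nu),\qquad\langle\nu_j\alpha\rangle\ll1/\nu.\tag{B7}$$

If $\mathbb F=\mathbb Q$, take a common denominator $b$ of the $\gamma_j$ and put $\nu_j=b\gamma_j\nu$.

If $\alpha$ is quadratic, let a prime denote conjugation. Choose $b$ so that each $b\gamma_j'$ maps $\mathbb Z+\mathbb Z\alpha$ into itself. Define integers $\nu_j,a_j$ by $b\gamma_j'\epsilon=\nu_j\alpha-a_j$. This gives the second bound in (B7). Subtracting this equation from its conjugate, and using $\epsilon'=\nu(\alpha'-\alpha)+\epsilon$, gives the first.

Put $p_0=b\nu/L$, $\ T=3p_0/2$ and $I=[p_0,p_0+cT^{1/3}]$, with $c>0$ small. For all $p\in I$, Lemma B.3 applies to each of the $\mu$ chosen links, and these links have $F_j\gg T^{1/3}$. Since $\Pi\lessapprox T^{1/3}$, every other link has $F_j\lessapprox1$. Lemma B.1 then gives $\Gamma_j\lessapprox T^{1/2}$ for those links, so Lemma B.2 applies to them.

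Thus $\|A(p)e_m\|\gg T^{(N+1)/2+\mu/6-\delta_N}$ on at least half of $I$. Consequently

$$\mathcal E(T)\gg T^{N+1+(\mu+1)/3-2\delta_N}=T^{\kappa_*-2\delta_N}.\qquad\square$$

## Appendix C: Proofs to Section 6

### C.1. Upper bounds

For frames, (4.2) bounds the squared bias by $Q^2T^{-2s}$. Since $U(Y_i,p)$ is unitary, Plancherel's formula gives

$$E\|f^n-f\|^2\ll T^{-2s}+\frac1n\int_0^T\|P_TA(p)\|_{\rm HS}^2\,p\,dp.\tag{C1}$$

For positions, (2.1) and (A2) give $|\hat f_\ell(p)|\le e^{-c|\ell|}$ when $|\ell|>M(p)$. The squared bias is therefore again $O(T^{-2s})$.

The density $h=k*f$ is supported in $\{r\le R+\Lambda\}$, and $\|h\|_\infty\le\|f\|_\infty\ll Q$. Integrating first over $\theta$ removes the cross terms, and (A5) then gives

$$E\|P_MA(p)U(Y,p)e_0\|^2\ll\sum_m\|P_MA(p)e_m\|^2\int_0^{R+\Lambda}J_m(pr)^2r\,dr\ll\frac1p\|P_MA(p)\|^2_{\rm HS}.$$

Hence

$$E\|f^n-f\|^2\ll T^{-2s}+\frac1n\int_0^T\|P_{M(p)}A(p)\|_{\rm HS}^2\,dp.\tag{C2}$$

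By (B1), the range $p\le(\ln n)^2$ contributes at most a power of $\ln n$ to this integral. We divide the rest into dyadic blocks.

In every case of Theorems 6.1 and 6.2, Theorem 3.1 now bounds the integral in (C1) or (C2) by $T^{\kappa+o(1)}$. Taking $T=n^{1/(2s+\kappa)}$ proves the upper bounds.

### C.2. Lower bounds

Fix $\rho>0$ with $2\rho+\Lambda<R$.

**Lemma C.1.** *Suppose that, for each $T$ in a dense sequence, there is a finite-dimensional space $\mathcal W$ of real smooth functions with integral zero, supported in $\{r\le2\rho\}$, such that:*

(i) *$\|w\|_{C^\sigma}\ll_\sigma T^{\sigma+2}\|w\|$ for all $w\in\mathcal W$ and all integers $\sigma\ge0$;*

(ii) *the map $w\mapsto k^{-1}*w$ on $\mathcal W$ has squared Hilbert–Schmidt norm $\mathcal S\gtrapprox T^\kappa$.*

*Then the exponent is at least $\kappa$.*

*Proof.* Let $u=k^{-1}*w$ with $w\in\mathcal W$. Then $u$ is real and smooth, has integral zero, and is supported in $\{r\le2\rho+\Lambda\}$. Also $\|u\|\ge\|w\|$, because convolution with $k$ is a contraction.

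The distribution $k^{-1}$ has finite order. So (i) gives $\|u\|_\sigma\ll_\sigma T^{\sigma+c}\|u\|$ for all even $\sigma$, with $c$ independent of $\sigma$. Use the interpolation inequality $\|u\|_s\le\|u\|^{1-s/\sigma}\|u\|_\sigma^{s/\sigma}$ with $\sigma$ large. It follows that

$$\|u\|_s\lessapprox T^s\|u\|.\tag{C3}$$

Let $T$ be the least member of the sequence exceeding $n^{1/(2s+\kappa)}$, so that $T=n^{1/(2s+\kappa)+o(1)}$. By the singular value decomposition, $\mathcal W$ has an orthonormal basis $w_i$ whose images $u_i=k^{-1}*w_i$ are orthogonal. Fix $\eta>0$ and put

$$f_\tau=f_0+t\sum_i\tau_iu_i,\qquad\tau_i=\pm1,\qquad t=T^{-s-\eta}\mathcal S^{-1/2}.$$

By (C3), $\|f_\tau-f_0\|_s\lessapprox T^{-\eta}$. The perturbations therefore tend to zero uniformly. For large $n$, every $f_\tau$ belongs to the class and is bounded below on $\{r\le2\rho+\Lambda\}$. Hence $k*f_\tau$ is bounded below on $\{r\le2\rho\}$.

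Changing one sign changes $k*f_\tau$ by $\pm2tw_i$, at a $\chi^2$ divergence of $O(t^2)$. By (ii), $nt^2\to0$. The total variation distances between the corresponding laws of the sample thus tend to zero.

Assouad's argument[17] bounds the risk below by $\frac12t^2\sum_i\|u_i\|^2$ times one minus the largest of these distances. So $\mathcal R_n\gg T^{-2s-2\eta}$, and $\eta$ is arbitrary. □

It remains to construct $\mathcal W$. Divide $[\rho,2\rho]$ into equal intervals of length between $1/(20T)$ and $1/(10T)$. On the $i$th interval let $\chi_i\ge0$ be a rescaled copy of a fixed smooth bump, of height $\sqrt T$.

Let $p\in[T/2,T]$ and $|\nu|\le\rho T/4$. The phase $\vartheta_\nu(pr)$ in (A3) increases in $r$ at a rate between $T/4$ and $T$. Hence $|J_\nu(pr)|\gg T^{-1/2}$, with constant sign, throughout a fixed proportion of the intervals. This gives

$$\sum_i\Big(\int\chi_i(r)J_\nu(pr)\,r\,dr\Big)^2\gg\frac1T.\tag{C4}$$

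Let $m$ attain the maximum defining $\mathcal E(T)$. For frames, let $\mathcal W$ be spanned by the real and imaginary parts of

$$w_{i\ell}=\chi_i(r)e^{\mathrm i(m-\ell)\theta+\mathrm i\ell\phi},\qquad|\ell|\le\rho T/8 .$$

For positions use only $\ell=0$. These functions and their conjugates are mutually orthogonal, have norms $\asymp1$ and integral zero, and their span satisfies (i).

By (2.1), the only possibly nonzero entry of $\hat w_{i\ell}(p)$ lies in row $m$. Its modulus is a constant times $|\int\chi_i(r)J_{m-\ell}(pr)r\,dr|$. Plancherel's formula gives

$$\|k^{-1}*w_{i\ell}\|^2\asymp\int_0^\infty\|A(p)e_m\|^2\Big(\int\chi_i(r)J_{m-\ell}(pr)\,r\,dr\Big)^2p\,dp .$$

Summing with (C4), we obtain $\mathcal S\gg T\mathcal E(T)$ for frames and $\mathcal S\gg\mathcal E(T)$ for positions. Theorem 3.2 and Lemma C.1 give the lower bounds $N+3$, $N+2$ and $\kappa_*$.

Finally, consider frames with equal step angles. Choose $0<m\le T$ with $d_1(m)\gtrapprox T$. Let $\mathcal W$ be spanned by the real and imaginary parts of $w=\chi(r)e^{\mathrm im\phi}$, where $\chi\ge0$ is a fixed bump on $[\rho,2\rho]$.

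The function $e^{-\mathrm im\phi}$ is a character of $\mathbb{SE}(2)$, so

$$\Big|\int(k^{-1}*w)e^{-\mathrm im\phi}dg\Big|=d_1(m)^N\Big|\int we^{-\mathrm im\phi}dg\Big|\gtrapprox T^N .$$

Since $k^{-1}*w$ is supported in a fixed compact set, $\mathcal S\gtrapprox T^{2N}$. Lemma C.1 gives the lower bound $2N$. This completes the proofs of Theorems 6.1 and 6.2. □
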